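# Convex Decompositions of Locally Convex-Like Sets and Functions

Claude

*Autonomous unpublished manuscript*

The local convexity-like property of Han, Cui and Pang is a tangent-cone condition under which stationary points are local minimizers. The standard sets having this property at every point are built from convex pieces. This paper asks whether such pieces must exist, and answers the question for semialgebraic sets and, more generally, sets definable in an o-minimal structure. For a definable set in $\mathbb{R}^N$ that is locally convex-like at each of its points, we show that: (a) if the set is closed, countably many convex subsets cover it outside a set of dimension at most $N-3$, and this bound is sharp for every $N\ge4$; (b) without closedness the bound is $N-2$, sharp for every $N\ge3$; (c) a closed such set is a finite union of convex sets for $N\le2$ and a countable, but not always finite, union for $N=3$, while continuum many pieces may be needed for $N\ge4$. In particular, some Lipschitz semialgebraic function of three variables is convex-like everywhere but is not a countable minimum of convex functions. We deduce limits on mixed-integer convex representability, and show that closed definable convex-like sets in $\mathbb{R}^N$ are stable under finite intersections exactly when $N\le3$.

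*Key words:* local convexity-like property; tangent cones; convexity number; o-minimal structures; mixed-integer convex representability

---

## 1. Introduction.

A set $S\subseteq\mathbb{R}^N$ is *locally convex-like* at $\bar z\in S$ if some neighborhood $\mathcal N$ of $\bar z$ satisfies
$$S\cap\mathcal N\subseteq\bar z+\mathcal T(\bar z;S),\tag{1}$$
where $\mathcal T(\bar z;S)$ is the tangent cone. We call $S$ *convex-like* if this holds at every point of $S$. Han, Cui and Pang [5, Definition 2] introduced (1) for minimization problems lacking lower semicontinuity. When the epigraphical set of such a problem is convex-like, its epi-stationary points are local minimizers [5, Proposition 10]. The functional form of the property goes back to [3, 4], and its global form is known as pseudo-convexity of a set [1].

In the standard examples, convexity can be seen directly. The Heaviside composite sets of [5, Theorem 2] are locally finite unions of convex sets, and the irregular sets of [5, Example 1] are countable unions of segments. This suggests the question studied here:

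*Must a convex-like set decompose into convex pieces in this way, and how many pieces are needed?*

A finite decomposition reduces convex minimization over the set to finitely many convex programs. A countable one is necessary for any mixed-integer convex formulation. The question therefore links two subjects treated separately in [5], namely integer representability and convexity-likeness. Some tameness is needed, because every subset of the real line, including the Cantor set, is convex-like. We work with definable sets, which include all Heaviside composite sets with semialgebraic data.

The least number of convex subsets covering $S$ is its *convexity number* $\gamma(S)$. It has been studied mainly through visibility conditions. Matoušek and Valtr [8] bound it for closed planar sets in terms of the largest number of mutually invisible points. Kojman, Perles and Shelah [6] describe the closed planar sets for which it is uncountable, and construct counterexamples to such bounds in $\mathbb{R}^4$. To our knowledge, its relation to (1) has not been examined.

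Our four-dimensional example borrows from [6] and [2, Section 3] the idea of cutting into the edges of a neighborly convex body. The new requirement is to cut continuum many edges with one semialgebraic dent, while keeping the set closed and preserving (1) everywhere.

### 1.1. Organization and contributions.

Section 2 collects background material. The results are organized as follows.

**(A)** In Section 3, we prove that a closed definable convex-like set is covered by countably many convex subsets up to codimension three, and up to codimension two without closedness (Theorem 1). The main step is Proposition 2.

**(B)** In Section 4, we construct Lipschitz semialgebraic convex-like functions of three and of two variables whose epigraphs have no countable and no finite convex decomposition, respectively (Propositions 3 and 4). This determines the worst-case convexity number in every dimension (Theorem 2).

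**(C)** In Section 5, we show that closed definable convex-like sets are mixed-integer convex representable in the plane but not always in $\mathbb{R}^3$. We also bound from below the number of integer variables in approximate formulations (Corollary 2).

**(D)** In Section 6, we revisit the failure of (1) under intersection, shown in [5, Example 1] with infinitely many planar segments. For closed definable convex-like sets, this failure is impossible in $\mathbb{R}^3$ (Theorem 3) and occurs in $\mathbb{R}^4$ (Example 2).

## 2. Notations and Background.

Norms are Euclidean, balls are open unless stated otherwise, and $[t]_+\triangleq\max(t,0)$. The closed cone $\mathcal T(\bar z;S)$ consists of the limits of $(z^\nu-\bar z)/\tau_\nu$ with $z^\nu\in S$ and $\tau_\nu\downarrow0$. A subset $R\subseteq S$ is *midpoint-independent* if the midpoint of any two distinct points of $R$ lies outside $S$. In that case $\gamma(S)\ge|R|$.

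A locally Lipschitz, directionally differentiable function $f$ is *convex-like* if, for every $\bar x$,
$$f(x)\ge f(\bar x)+f'(\bar x;x-\bar x)\quad\text{for all }x\text{ near }\bar x.\tag{2}$$
Its epigraph is then convex-like [5, Proposition 9]. Applying (2) to the active functions shows that finite maxima and minima preserve this property.

*Definable* refers to a fixed o-minimal expansion of the real field; the reader may substitute "semialgebraic." We use the following standard facts [9, 10].

- Finitely many definable sets and functions admit a compatible cylindrical decomposition into $C^3$ cells, on each of which the functions are $C^3$.
- A nonempty definable set $A$ has finitely many connected components, and $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A definable subset of a definable $d$-dimensional manifold has dimension less than $d$ if its relative interior is empty.
- A definable set of dimension at most $d$ has finite fibers over $\mathbb{R}^d$ outside a set of dimension less than $d$.
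- Locally Lipschitz definable functions are directionally differentiable.

A set of negative dimension is empty. We also need the following standard consequence.

**Lemma 1.** Let $U\subseteq\mathbb{R}^d$ be a ball and $h:U\times(0,\rho)\to[-\infty,\infty]$ be definable. After replacing $U$ by a smaller ball and decreasing $\rho$, the function $h$ extends continuously to $U\times[0,\rho)$. In particular, it is then constant if it takes finitely many values.

*Proof.* Composing with a semialgebraic homeomorphism, we may assume that $h$ is bounded. Its discontinuity set $Z$ has dimension at most $d$, so $\operatorname{cl}Z\setminus Z$ cannot contain $U\times\{0\}$. Thus $h$ is continuous after shrinking. The frontier of its graph has dimension at most $d$. After shrinking again, $h$ therefore has finitely many cluster values at each $(x,0)$. These values form a nested intersection of compact intervals, so there is exactly one. □

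## 3. Covering by Convex Subsets.

Throughout this section, $S\subseteq\mathbb{R}^N$ is definable and convex-like. A *manifold* is a nonempty definable $C^3$ submanifold of $\mathbb{R}^N$. We say that a manifold $M\subseteq S$ *has a patch* if some nonempty relatively open part of $M$ lies in a convex subset of $S$. Manifolds of dimension $0$ or $N$ clearly have patches.

**Lemma 2.** If every manifold in $S$ of dimension greater than $d$ has a patch, then countably many convex subsets of $S$ cover $S$ outside a definable set of dimension at most $d$.

*Proof.* Partition $S$ into cells. For a cell $M$ of dimension greater than $d$, let $M_0$ be the set of $z\in M$ such that $\operatorname{conv}(M\cap B)\subseteq S$ for some ball $B\ni z$. This set is open in $M$ and is definable by Carathéodory's theorem. It is dense, because the hypothesis applies to the nonempty intersections of $M$ with balls. Hence $\dim(M\setminus M_0)<\dim M$. By the Lindelöf property, countably many of the sets $\operatorname{conv}(M\cap B)$ cover $M_0$. Now partition each $M\setminus M_0$ into cells and repeat. □

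### 3.1. Manifolds of codimension one.

Condition (1) restricts the curvature of the boundary of $S$.

**Lemma 3.** Let $S$ contain the graph of a $C^2$ function $\alpha$ on an open subset of $\mathbb{R}^{N-1}$. If $S$ lies on or below this graph near each point of the graph, then $\nabla^2\alpha\preceq0$. If it lies on or above, then $\nabla^2\alpha\succeq0$.

*Proof.* In the first case, every tangent vector $(dp,dt)$ to $S$ at $(p,\alpha(p))$ satisfies $dt\le\nabla\alpha(p)^\top dp$. By (1), $\alpha(p')\le\alpha(p)+\nabla\alpha(p)^\top(p'-p)$ for $p'$ near $p$. The second case is symmetric. □

**Proposition 1.** Every manifold $M\subseteq S$ of dimension $N-1$ has a patch.

*Proof.* We may assume that $M$ is the graph of a function $g$ over a ball $U$. Apply Lemma 1 to the indicator of $S$. After shrinking, each of the collars
$$D_\pm\triangleq\{(x,y)\mid x\in U,\ 0<\pm(y-g(x))<\rho\}\tag{3}$$
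is contained in $S$ or disjoint from it. By Lemma 3, $g$ is concave if $D_+$ misses $S$ and convex if $D_-$ misses $S$. Near a point of $M$, the set $S$ is thus the whole space, the hypograph of a concave function, the epigraph of a convex function, or a hyperplane. In each case its intersection with a small ball is convex. □

### 3.2. Manifolds of codimension two.

Assume now that $S$ is closed, and take a cell decomposition of $\mathbb{R}^{N-1}\times\mathbb{R}$ compatible with $S$. Over each open base cell $D$, the set $S$ is a finite union of disjoint, vertically ordered *bands*
$$[\beta,\alpha]\triangleq\{(p,t)\in D\times\mathbb{R}\mid\beta(p)\le t\le\alpha(p)\},$$
whose fibers are the connected components of the fibers of $S$. The *upper function* $\alpha$ is $C^2$ or identically $+\infty$, and the *lower function* $\beta$ is $C^2$ or identically $-\infty$. They may coincide. By Lemma 3,
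$$\alpha\text{ is concave and }\beta\text{ is convex on every convex subset of }D.\tag{4}$$

**Proposition 2.** If $S$ is closed, every manifold $M\subseteq S$ of dimension $N-2$ has a patch.

*Proof.* We may assume $N\ge3$ and, in coordinates $(x,y,t)\in\mathbb{R}^{N-2}\times\mathbb{R}\times\mathbb{R}$,
$$M=\{(x,g(x),m(x))\mid x\in U\}$$
with $U$ a ball. If $g$ and $m$ are affine, then $M$ is convex. Otherwise, after possibly exchanging $y$ and $t$ and shrinking $U$, the matrix $\nabla^2g$ is nonzero and has constant inertia on $U$.

Let $\Gamma$ be the graph of $g$, let $\delta(x,y)\triangleq y-g(x)$, and define $D_\pm$ by (3). By Lemma 1 and further shrinking, we arrange the following.

- Each of $D_\pm$ lies in a single base cell, which is necessarily open.
- Each upper or lower function $\xi$ over $D_\pm$ extends continuously to $\Gamma$, with an extended-real *trace* $\xi^0(x)$.
- Each trace is less than $m$ throughout $U$, greater than $m$ throughout $U$, or identically $m$. In the last case we call $\xi$ *pinned*.
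- For each pinned $\xi$, the ratio $(\xi-m)/\delta$ extends continuously to $\Gamma$. We call its extended-real trace the *slope* of $\xi$.

We say that a band *reaches* $M$ if $\beta^0\le m\le\alpha^0$. Its closure then contains $M$.

*Step 1: points of $S$ over the collars.* Suppose $u^\top\nabla^2g(x)u>0$. Let $z,z'\in M$ lie over $x$ and $x+\tau u$, with $\tau>0$ small. By (1), $z'-z\in\mathcal T(z;S)$. The derivative of $\delta$ along this vector is
$$g(x+\tau u)-g(x)-\tau\nabla g(x)^\top u>0.$$
Hence $z$ is a limit of points of $S$ over $D_+$, and some band over $D_+$ reaches $M$. A negative eigenvalue gives the same conclusion for $D_-$. The assertion about limits also holds for any vertical translate of a relatively open part of $M$ that lies in $S$.

*Step 2: the semidefinite case.* Suppose $\nabla^2g$ is semidefinite. After reflecting $y$, we may take $g$ convex. For a small ball $B$ centered on $\Gamma$, the set $B\cap D_+$ is convex. By Step 1, some band over $D_+$ reaches $M$. Its restriction to $B\cap D_+$ is convex by (4). The closure of this restriction lies in $S$ and contains the part of $M$ over $B$, so $M$ has a patch.

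From now on, $\nabla^2g$ is indefinite on $U$. By Step 1, there are bands reaching $M$ over both collars.

*Step 3: a curvature inequality.* We claim that the slope $a$ of a pinned upper function and the slope $b$ of a pinned lower function are finite and satisfy, respectively,
$$a\,\nabla^2g\succeq\nabla^2m,\qquad b\,\nabla^2g\preceq\nabla^2m.\tag{5}$$
By reflections in $y$ and $t$, it suffices to treat an upper function $\alpha=m+r\delta$ over $D_+$, where $r$ has trace $a$. Fix $x$ and $u$, and put $q\triangleq u^\top\nabla^2g(x)u$ and $q'\triangleq u^\top\nabla^2m(x)u$.

Suppose $q>0$. For small $\tau$, the open chord joining the points of $\Gamma$ over $x\pm\tau u$ lies in $D_+$. Its midpoint lies over $x$ and has $\delta=q\tau^2/2+o(\tau^2)$. Concavity of $\alpha$ gives $r\delta\ge q'\tau^2/2+o(\tau^2)$ at the midpoint. Thus $a(x)q\ge q'$, and in particular $a(x)>-\infty$.

Suppose $q<0$. Consider the tangent segment with endpoints
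$$p_\pm\triangleq\big(x\pm\tau u,\ g(x)\pm\tau\nabla g(x)^\top u\big).$$
Its small translates in the positive $y$-direction lie in $D_+$. By (4) and continuity, $\alpha(p_+)+\alpha(p_-)\le2m(x)$. Since $\delta(p_\pm)=-q\tau^2/2+o(\tau^2)$, we obtain $q'-a(x)q\le0$, and in particular $a(x)<\infty$.

Both signs of $q$ occur, and the vectors $u$ with $q\ne0$ are dense. This proves the claim.

*Step 4: the indefinite case.* Fix $\bar z\in M$, lying over $\bar p\in\Gamma$.

**Case I:** some upper function and some lower function are pinned, over either collar. By (5), $(a-b)\nabla^2g\succeq0$. Hence $a=b$ and $\nabla^2m=a\nabla^2g$. In particular $a$ is $C^1$, and symmetry of third derivatives yields
$$\partial_ka\ \partial_{ij}g=\partial_ia\ \partial_{kj}g\quad\text{for all }i,j,k.$$
If some $\partial_ka$ were nonzero, $\nabla^2g$ would have rank at most one, contrary to indefiniteness. So $a$ is constant, and $M$ lies in the graph of an affine function $h(x,y)$.

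Every point $(x,y)\in D_\pm$ near $\bar p$ lies on an open chord in $D_\pm$ with both endpoints on $\Gamma$. To see this, choose $u$ with $\pm u^\top\nabla^2g\,u$ bounded below by a positive constant near $\bar p$. Along the direction $(u,\nabla g(x)^\top u)$, the function $\pm\delta$ is locally strongly concave with its maximum at $(x,y)$. It therefore vanishes nearby on both sides.

For a band reaching $M$, the functions $\alpha-h$ and $h-\beta$ are concave on such a chord and have nonnegative limits at its ends. Thus $\beta\le h\le\alpha$ on the chord. It follows that $S$ contains the graph of $h$ over a ball about $\bar p$, and $M$ has a patch.

**Case II:** Case I fails. After reflecting $t$, no lower function is pinned. Let $[\beta_\pm,\alpha_\pm]$ be bands over $D_\pm$ that reach $M$. Then $\beta_\pm^0<m$. If neither of $\alpha_\pm$ is pinned, closedness makes $\bar z$ an interior point of $S$, and we are done.

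Suppose exactly one is pinned, say $\alpha_+$. For small $\eta>0$, the translate $M+(0,0,\eta)$ lies, near $\bar z+(0,0,\eta)$, in the closure of $[\beta_-,\alpha_-]$ and hence in $S$. Over $D_+$, the bands above $[\beta_+,\alpha_+]$ have lower traces greater than $m$, and all other bands have upper traces at most $m$. So for small $\eta$, the point $\bar z+(0,0,\eta)$ is not a limit of points of $S$ over $D_+$. This contradicts Step 1.

It remains to treat the case where both are pinned, with slopes $a_\pm$. Suppose the slopes differ somewhere. On a smaller ball, some constant $c$ lies strictly between them. By (5), $\nabla^2(cg-m)\succeq0$ there. This Hessian does not vanish at any point, since otherwise $(a_+-c)\nabla^2g\succeq0$ at that point. The hypotheses on $S$ are invariant under linear changes of coordinates. Repeating the setup in the coordinates $(x,\,cy-t,\,y)$, we obtain a patch from Step 2.

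Finally, suppose $a_+=a_-$. On a small ball $B$ about $\bar p$, the functions $\alpha_\pm$ join into one function $\alpha=m+r\delta$ with $r$ continuous. Since $\delta$ is $C^1$ and vanishes on $\Gamma$, the function $\alpha$ is differentiable at the points of $\Gamma$, and so throughout $B$. By (4), it is concave on each segment in $B$ that meets $\Gamma$ finitely often.

An arbitrary segment is a limit of such segments. Indeed, $\delta$ is definable along it, so all but finitely many of its small translates in the $y$-direction meet $\Gamma$ finitely often. Hence $\alpha$ is concave on $B$. Shrink $B$ and choose $t_0$ with $\beta_\pm<t_0<\alpha$ on $B\cap D_\pm$. Then $\{(p,t)\mid p\in B,\ t_0\le t\le\alpha(p)\}$ is a convex subset of $S$ containing the part of $M$ over $B$. □

**Theorem 1.** Let $S\subseteq\mathbb{R}^N$ be definable and convex-like. Then countably many convex subsets of $S$ cover $S\setminus E$ for some definable set $E$ with $\dim E\le N-2$. If $S$ is closed, one can take $\dim E\le N-3$. If $S$ is closed and $N\le2$, then $\gamma(S)$ is finite.

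*Proof.* The first two assertions follow from Lemma 2 and Propositions 1 and 2. For $N=2$, the open base cells are intervals, so every band is convex by (4). The rest of $S$ consists of finitely many points and vertical intervals. The case $N=1$ is immediate. □

## 4. Convex-Like Functions Lacking Convex Decompositions.

Both constructions add a shallow dent $d$ to a convex function $k$ that is affine along a family of segments.

**Lemma 4.** Let $k,d:\mathbb{R}^n\to\mathbb{R}$ be semialgebraic, with $k$ convex and $d$ nonnegative and locally Lipschitz. Suppose that every $\bar x$ near $0$ satisfies one of the following:

(i) near $\bar x$, the function $k+d$ is the minimum of two convex functions;

(ii) $d(x)=o(\|x-\bar x\|)$ as $x\to\bar x$.

Then some globally Lipschitz, semialgebraic, convex-like function on $\mathbb{R}^n$ equals $k+d$ near $0$.

*Proof.* Inequality (2) for $k+d$ is clear in case (i). In case (ii), $k+d$ dominates $k$ and has the same value and directional derivatives at $\bar x$, so (2) holds again.

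For small $\rho>0$, let $\kappa(x)\triangleq k(0)-1+L[\,\|x\|-\rho/2\,]_+$, with $L$ so large that $\kappa>k+d$ on the sphere $\|x\|=\rho$. The required function is $\max(k+d,\kappa)$ for $\|x\|\le\rho$ and $\kappa$ elsewhere. □

Let $\mu(s)\triangleq(s,s^2,s^3)$ be the moment curve.

**Proposition 3.** There exist a globally Lipschitz, semialgebraic, convex-like function $F:\mathbb{R}^3\to\mathbb{R}$ and $s_0>0$ such that, for all $a,b\in[-s_0,s_0]$,
$$F\Big(\frac{\mu(a)+\mu(b)}2\Big)=\frac{F(\mu(a))+F(\mu(b))}2+\Big(\frac{a-b}2\Big)^8.\tag{6}$$
In particular, $\operatorname{epi}F$ contains a midpoint-independent arc.

*Proof. Step 1: the convex function.* For $a,b\in[-1,1]$, the polynomial $s^4-(s-a)^2(s-b)^2$ has degree at most three. It therefore equals $\ell_{ab}(\mu(s))$ for a unique affine function $\ell_{ab}$. The function $k\triangleq\max_{a,b\in[-1,1]}\ell_{ab}$ is convex and semialgebraic. Since $\ell_{ab}(\mu(s))\le s^4$, with equality at $s=a$ and $s=b$,
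$$k\big(\lambda\mu(a)+(1-\lambda)\mu(b)\big)=\lambda a^4+(1-\lambda)b^4,\qquad\lambda\in[0,1].\tag{7}$$
Define
$$v\triangleq x_2-x_1^2,\qquad w\triangleq x_3-3x_1x_2+2x_1^3,\qquad\Omega\triangleq\{x\mid v>0,\ |w|<2v^2\},$$
and put $\theta\triangleq w/v$ on $\Omega$. The equation $\xi^2=\theta\xi+v$ has two roots of opposite signs. The mean-zero random variable $\xi$ supported on these roots has second, third and fourth moments $v$, $w$ and $v^2+w^2/v$. Consequently $x=\mathbb{E}\,\mu(x_1+\xi)$. For $x\in\Omega$ near $0$, the roots are small, and (7) gives
$$k(x)=x_1^4+6x_1^2v+4x_1w+v^2+w^2/v.$$

Let primes denote derivatives along an affinely parametrized line, and put $p\triangleq x_1'$. Then $v''=-2p^2$ and $w''=-6pv'$. Differentiating twice, we obtain
$$\begin{aligned}k''&=8vp^2+8pw'+2(v')^2+\frac2v(w'-\theta v')^2-12\theta pv'+2\theta^2p^2\\&=\frac2v\,(w'-\theta v'+2vp)^2+2(v'-\theta p)^2.\end{aligned}\tag{8}$$

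*Step 2: two convex perturbations.* Let $\psi$ be either of $\psi^\pm\triangleq v^2\pm w$, and set $(P,V,W)\triangleq(vp,\sqrt v\,v',w')$. On $\Omega$ we have $|\theta|<2v$ and $|\psi|<3v^2$, while
$$\psi'=2\sqrt v\,V\pm W,\qquad\psi''=\frac{2V^2-4P^2}{v}\mp\frac{6PV}{v^{3/2}}.$$
For $v\le1$, equation (8) gives
$$k''\ge vk''=2\Big(W+2P-\frac{\theta}{\sqrt v}V\Big)^2+2\Big(V-\frac{\theta}{\sqrt v}P\Big)^2.$$
Adding $(\psi^2)''=2(\psi')^2+2\psi\psi''$, we find
$$(k+\psi^2)''\ge2(W+2P)^2+2V^2+2W^2-C\sqrt v\,(P^2+V^2+W^2)$$
with an absolute constant $C$. The leading quadratic form is positive definite, so $(k+\psi^2)''\ge0$ on $\Omega$ near $0$. Along a segment in this region, $k+[\psi]_+^2$ is $C^1$ and consists of finitely many convex pieces. Thus both functions $k+[\psi^\pm]_+^2$ are locally convex there.

*Step 3: the dent.* Define
$$d\triangleq\big[\,[v]_+^2-|w|\,\big]_+^2.$$
On $\Omega$, we have $k+d=\min_\pm\big(k+[\psi^\pm]_+^2\big)$. At a point $\bar x$ where $v=w=0$, we have $d(x)\le v(x)^4=O(\|x-\bar x\|^4)$. Near every other point, $d$ vanishes. Lemma 4 therefore provides $F$.

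At the midpoint of $\mu(a)$ and $\mu(b)$, one has $v=((a-b)/2)^2$ and $w=0$, so $d=((a-b)/2)^8$. Together with (7), this proves (6) for small $s_0$. □

**Remark 1.** By (2), every directional stationary point of every linear perturbation of $F$ is a local minimizer. Yet by (6), a convex function $f\ge F$, even an extended-valued one, can agree with $F$ at no more than one point of the arc $\mu([-s_0,s_0])$. So $F$ is not an attained pointwise minimum of countably many convex functions on any neighborhood of the origin.

**Proposition 4.** There exists a globally Lipschitz, semialgebraic, convex-like function $G:\mathbb{R}^2\to\mathbb{R}$ whose epigraph contains an infinite midpoint-independent set.

*Proof.* This time, let
$$k(x)\triangleq\|x\|,\qquad\psi^\pm\triangleq x_1^3\pm(x_2-x_1^2),\qquad\Omega\triangleq\{x\mid|x_2-x_1^2|<2x_1^3\}.$$
For a direction $u$, put $(P,V)\triangleq(x_1u_1,u_2)$. On $\Omega$ near $0$, we have $x_1>0$ and $x_2/x_1^2=1+O(x_1)$, and
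$$k''=\frac{x_1^2}{\|x\|^3}\Big(V-\frac{x_2}{x_1^2}P\Big)^2\ge\Big(V-\frac{x_2}{x_1^2}P\Big)^2.$$
Moreover, $(\psi^\pm)'=\pm(V-2P)+3x_1P$, $\psi^\pm=O(x_1^3)$, and $(\psi^\pm)''=O(P^2/x_1^2)$. Hence each of the three functions
$$k+(\psi^+)^2,\qquad k+(\psi^-)^2,\qquad k-\psi^+\psi^-\tag{9}$$
has second derivative at least $(V-P)^2+2(V-2P)^2-Cx_1(P^2+V^2)$. All three are therefore locally convex on $\Omega$ near $0$.

Let $d\triangleq[\,x_1^3-|x_2-x_1^2|\,]_+^2$. As in Proposition 3, condition (i) of Lemma 4 holds on $\Omega$ near $0$. Condition (ii) holds at $0$, and $d$ vanishes near every other point. Let $G$ be the function given by the lemma.

For small $s>0$, the dent vanishes at $x(s)\triangleq(2s,2s^2)$ and equals $s^6$ at $x(s)/2$. Therefore
$$G\Big(\frac{x(s)+0}2\Big)>\frac{G(x(s))+G(0)}2.$$
By continuity, this inequality persists when $0$ is replaced by $x(s')$, for all sufficiently small $s'>0$. Choosing $s_1>s_2>\cdots$ inductively makes the points $(x(s_j),G(x(s_j)))$ midpoint-independent. □

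Without closedness, the same two phenomena occur one dimension earlier, for simple Heaviside constraints.

**Example 1.** Let
$$X_2\triangleq\{x\in\mathbb{R}^2\mid\mathbf 1_{(0,\infty)}(x_1^2+x_2^2-1)\ge1\},$$
$$X_3\triangleq\{x\in\mathbb{R}^3\mid\mathbf 1_{(0,\infty)}(1-x_1^2-x_2^2)\le\mathbf 1_{(0,\infty)}(|x_3|)\}.$$
The first set is open and the second is dense. All their tangent cones are thus the whole space, and both sets are convex-like. The closure of a convex subset of $X_2$ contains at most one point of the unit circle, so $\gamma(X_2)$ is infinite. The unit circle in the plane $x_3=0$ is midpoint-independent in $X_3$. □

The next theorem summarizes Sections 3 and 4.

**Theorem 2.** For definable convex-like sets $S\subseteq\mathbb{R}^N$, the convexity number obeys the upper bounds in Table 1, and each infinite entry is attained by a semialgebraic set. The bounds on $\dim E$ in Theorem 1 are sharp for every $N\ge4$ in the closed case and every $N\ge3$ in the general case.

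| | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| $S$ closed | finite | finite | $\aleph_0$ | $2^{\aleph_0}$ |
| $S$ not necessarily closed | finite | $\aleph_0$ | $2^{\aleph_0}$ | $2^{\aleph_0}$ |

**Table 1.** Worst-case convexity number of a definable convex-like set

*Proof.* The upper bounds follow from Theorem 1, since definable sets of dimension zero are finite and definable subsets of $\mathbb{R}$ are finite unions of points and intervals. The infinite entries are attained by $\operatorname{epi}G$, $\operatorname{epi}F\times\mathbb{R}^{N-4}$, $X_2$ and $X_3\times\mathbb{R}^{N-3}$.

Let $R$ be the midpoint-independent arc in $\operatorname{epi}F$. Countably many convex subsets of $\operatorname{epi}F\times\mathbb{R}^{N-4}$ meet only countably many of the fibers $\{z\}\times\mathbb{R}^{N-4}$ with $z\in R$. Any exceptional set $E$ thus contains a dense subset of $R\times\mathbb{R}^{N-4}$, so $\dim E\ge N-3$. The circle in $X_3$ gives $\dim E\ge N-2$ in the same way. □

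**Corollary 1.** Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be proper, lower semicontinuous and definable, with convex-like epigraph. Then $f$ is an attained pointwise minimum of finitely many closed proper convex functions if $n=1$, and of countably many if $n=2$. Neither conclusion extends to the next dimension, even for Lipschitz semialgebraic functions.

*Proof.* If $C\subseteq\operatorname{epi}f$ is nonempty and convex, then $\operatorname{cl}(C+\{0\}\times\mathbb{R}_+)$ is the epigraph of a closed proper convex function dominating $f$. Apply this to the covers in Theorem 2. The functions $G$ and $F$ prove the last assertion. □

## 5. Mixed-Integer Convex Representability.

A set has a *mixed-integer convex formulation with $q$ integer variables* if it equals
$$\{z\mid\exists\,(y,\zeta)\in\mathbb{R}^p\times\mathbb{Z}^q\text{ such that }(z,y,\zeta)\in K\}$$
for some closed convex set $K$. We use two results of Lubin, Vielma and Zadik [7]. Every finite union of closed convex sets has such a formulation with binary variables. Their midpoint lemma states that a set having a formulation with $q$ integer variables contains no midpoint-independent subset with more than $2^q$ points.

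**Corollary 2.** The following statements hold.

(a) Every closed definable convex-like subset of $\mathbb{R}^2$ has a mixed-integer convex formulation. The closed semialgebraic convex-like set $\operatorname{epi}G\subseteq\mathbb{R}^3$ has none.

(b) Consider the convex-like function $F_r(x^1,\dots,x^r)\triangleq\sum_{j=1}^rF(x^j)$ on $\mathbb{R}^{3r}$, and let $\varepsilon>0$. If $\operatorname{epi}F_r\subseteq Z\subseteq\operatorname{epi}(F_r-\varepsilon)$, then every mixed-integer convex formulation of $Z$ has
$$q\ge\frac r8\log_2\frac1\varepsilon-r\log_2\frac2{s_0}.$$

*Proof.* Part (a) follows from Theorem 1 and Proposition 4. For (b), choose a grid $A\subseteq[-s_0,s_0]$ with spacing $4\varepsilon^{1/8}$ and $|A|\ge s_0/(2\varepsilon^{1/8})$. Consider the points of the graph of $F_r$ over $\mu(A)^r$. By (6), the midpoint of two distinct such points lies at least $2^8\varepsilon$ below the graph. These points are therefore midpoint-independent in $Z$, and $2^q\ge|A|^r$. □

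## 6. Intersections of Convex-Like Sets.

In [5], condition (1) passes to intersections under a constraint qualification. Countable convex decompositions pass to intersections without any such assumption. In low dimensions, this is enough to recover (1).

**Theorem 3.** If $S_1,S_2\subseteq\mathbb{R}^N$ are closed, definable and convex-like, and $N\le3$, then $S\triangleq S_1\cap S_2$ is convex-like.

*Proof.* We may assume $N=3$. By Theorem 2, $S$ is a countable union of convex sets. Let $A\triangleq\operatorname{cl}(\operatorname{int}S)$. Every three-dimensional convex subset of $S$ lies in $A$, so countably many planes cover $S\setminus A$.

*Step 1: finitely many planes suffice.* We prove this for any definable set $R$ covered by countably many planes, by induction on its dimension. We may assume that $R$ is a cell. Let $R_0$ be the set of points having a relative neighborhood contained in a plane. This set is definable and open in $R$, and it is dense by Baire's theorem. The induction hypothesis therefore applies to $R\setminus R_0$.

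For $z\in R_0$, let $L(z)$ be the smallest affine subspace containing a relative neighborhood of $z$. Then $L(z')\subseteq L(z)$ for $z'\in R_0$ near $z$. Hence $L$ is locally constant on each definable set $\{z\in R_0\mid\dim L(z)=j\}$, and so takes finitely many values. These values cover $R_0$.

*Step 2: planar sections.* For a plane $H$, decompose the closed definable set $S\cap H$ into bands as in Section 3.2. Suppose an upper function had positive second derivative somewhere. A short arc of its graph would then be midpoint-independent, contradicting the countable decomposition of $S$. So the upper functions are concave, and likewise the lower functions are convex. Thus $S\cap H$ is a finite union of convex sets, which we may take closed.

By Steps 1 and 2, $S$ is the union of $A$ and finitely many closed convex sets. Fix $z\in S$. Each of these convex sets either misses a neighborhood of $z$ or lies in $z+\mathcal T(z;S)$.

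*Step 3: the set $A$.* Choose an open neighborhood $\mathcal N$ of $z$ on which (1) holds for both $S_1$ and $S_2$. Let $U$ be any ball with $z+U\subseteq S\cap\mathcal N$. By Lemma 1, there are a ball $U'\subseteq U$ and $\rho>0$ such that both functions $(u,\tau)\mapsto\mathbf 1_{S_i}(z+\tau u)$ are constant on $U'\times(0,\rho)$. Neither constant is zero, because the open set $U'$ lies in $\mathcal T(z;S_i)$. Hence $U'\subseteq\mathcal T(z;S)$.

The closed set $z+\mathcal T(z;S)$ thus contains a dense subset of $(\operatorname{int}S)\cap\mathcal N$, and therefore contains $A\cap\mathcal N$. This proves (1) for $S$ at $z$. □

The restriction $N\le3$ cannot be relaxed, even when one of the sets is a hyperplane.

**Example 2.** On a small closed ball $B\subseteq\mathbb{R}^2$ centered at $0$, define
$$h(x)\triangleq\|x\|-\big[\,[x_1]_+^6-(x_2-x_1^2)^2\,\big]_+,\qquad Y\triangleq\{(x,t)\mid x\in B,\ t\ge h(x)\}.$$
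In the notation of Proposition 4, $h=\min(k,\,k-\psi^+\psi^-)$ on $\Omega$, and $h=k$ near every nonzero point outside $\Omega$. By the convexity of the functions in (9), $Y$ is locally a union of two closed convex sets at each of its points with $x\ne0$. The points $(0,t)$ with $t>0$ are interior. So $Y$ satisfies (1) away from the origin.

At the origin, $\mathcal T(0;Y)=\{(x,t)\mid t\ge\|x\|\}$, whereas $h(s,s^2)<\|(s,s^2)\|$ for small $s>0$. Thus (1) fails there.

Let $K$ be the closed unit ball in $\mathbb{R}^4$ centered at $(0,0,0,1)$, and put
$$S_1\triangleq(Y\times\{0\})\cup K,\qquad S_2\triangleq\mathbb{R}^3\times\{0\}.$$
The two closed parts of $S_1$ meet only at the origin, where $\mathcal T(0;S_1)=\mathbb{R}^3\times\mathbb{R}_+\supseteq S_1$. Hence $S_1$ and $S_2$ are closed, semialgebraic and convex-like, but $S_1\cap S_2=Y\times\{0\}$ is not convex-like. The same sets serve in every higher dimension. □
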